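# The exact breakdown point of infinite horizon risk-sensitive control of diffusions under a sharp non-oscillation condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the supremum $\theta^*$ of the risk parameters for which a nondegenerate controlled diffusion has finite optimal risk-sensitive cost on an infinite horizon. The noise intensity is fixed and no stability is assumed. Besides a condition that prevents explosion, we require that the coefficients vary little on the diffusive length scale set by the running cost. For a compact action space we prove that $\theta^*=1/(2\gamma_*^2)$, where $\gamma_*$ is the optimal power gain of the system with the noise replaced by a deterministic disturbance. The identity can fail in either direction at the boundary of our condition. It also holds for feedback from noisy sensors with suitably bounded derivatives, including delayed and decentralized information patterns. For asymptotically homogeneous models with additive noise and coercive cost, $\gamma_*$ is the $H_\infty$ gain of the fluid model. Under the same non-oscillation condition, a formula in terms of closed curves gives the coupling constant at which the principal eigenvalue of a nonsymmetric elliptic operator in $\mathbb R^d$ becomes infinite.

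## 1. Introduction

Consider the controlled diffusion in $\mathbb R^d$
$$dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t .\tag{1.1}$$
For a running cost $c\ge1$ and a risk parameter $\theta\ge0$, let
$$\Lambda^U_x(\theta):=\limsup_{T\to\infty}\frac1T\log\mathbb E^U_x\Bigl[e^{\theta\int_0^Tc(X_t,U_t)\,dt}\Bigr].$$
When $c$ is unbounded, this can be infinite for every control. The *breakdown point* is
$$\theta^*:=\sup\{\theta\ge0:\ \Lambda^U_x(\theta)<\infty\text{ for some }x\text{ and some admissible }U\}.$$

Arapostathis and Biswas [2] divide the analysis of such models into two tasks. The first is to show that some stationary Markov control is *stabilizing*, that is, has finite cost. The second is to solve the control problem when such a control exists, and they do this for near-monotone costs. Later work either imposes a blanket Lyapunov condition [3] or postulates a stabilizing control [1, Assumption 2.2]; see also the survey [7]. This paper concerns the first task.

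For linear systems with quadratic cost, the answer goes back to Jacobson [19] and to Glover and Doyle [18]: breakdown occurs at the optimal $H_\infty$ attenuation level. For nonlinear diffusions, Nagai [25] and Bensoussan and Nagai [5] give sufficient conditions for the absence of breakdown. The nonlinear link with deterministic $H_\infty$ control has been made through small noise limits: on a finite horizon in [20], with partial observations in discrete time in [21], and on an infinite horizon under stability hypotheses in [15, 16]. At fixed noise, Dupuis, James and Petersen [13] relate the criterion to a stochastic power gain inequality. To our knowledge, no exact deterministic formula for $\theta^*$ was available for a general class of nonlinear diffusions, even under full observation.

We compare (1.1) with the system
$$\dot x_t=b(x_t,u_t)+\sigma(x_t)w_t,\qquad w\in L^2_{\rm loc}(\mathbb R_+;\mathbb R^d),\tag{1.2}$$
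and show that $\theta^*=1/(2\gamma_*^2)$, where $\gamma_*$ is its optimal power gain. No limit in the noise intensity is taken. The main hypothesis, (H) below, excludes oscillation of the coefficients over the distance that the noise moves the state in time $1/c$. With additive noise, compact actions and a cost of quadratic growth, it allows $\nabla_xb=o(|x|^2)$. The formula can fail when $\nabla_xb=O(|x|^2)$.

The proof rests on two estimates, uniform in time, which compare the paths of (1.1) with those of (1.2). Since they do not use dynamic programming, they also apply to feedback from noisy sensors under decentralized information.

Sections 1.1–1.4 contain the notation, the model, the main results and the standard facts that we use. The two estimates are proved in Section 2. Section 3 treats state feedback and the principal eigenvalue, Section 4 measurement feedback, and Section 5 fluid models and the counterexamples.

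### 1.1. Notation

We write $B_R$ for the open ball of radius $R$ about the origin, $\tau_R$ for the exit time from it, $\|\cdot\|$ for the operator norm, and $\partial_\zeta$ for the derivative in $x$ along a vector $\zeta$. With $a=\sigma\sigma^{\mathsf T}$, let
$$\mathscr L^u\varphi:=\tfrac12\operatorname{trace}(a\nabla^2\varphi)+\langle b(\cdot,u),\nabla\varphi\rangle .$$
Admissible controls are the non-anticipative ones, as in [2], and $\mathfrak U_{\rm SM}$ is the class of stationary Markov controls. A solution of (1.2) with a locally bounded measurable control is called a *trajectory*. We set $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$.

### 1.2. The model

The action space $\mathbb U$ is a compact metric space or a Euclidean space. In the first case we put $|u|:=0$. The following hold throughout.

- **(A1)** The maps $b$, $\sigma$ and $c\ge1$ are continuous, and locally Lipschitz in $x$, locally uniformly in $u$.
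- **(A2)** $\langle b(x,u),x\rangle^++\|\sigma(x)\|^2\le C_0(1+|x|^2+|u|^2)$.
- **(A3)** The $d\times d$ matrix $\sigma(x)$ is invertible for every $x$.

Our non-oscillation hypothesis is the following.

**(H)** There is a locally Lipschitz function $m$, with $1\le m(x)\le c(x,u)$, that has the following property. Put $\mathcal N(\zeta):=|\partial_\zeta\log m|+\|\sigma^{-1}\partial_\zeta\sigma\|$. For every $\eta>0$ there is a constant $C_\eta$ such that, for all $u\in\mathbb U$, all unit vectors $e$, and a.e. $x$,
$$|\partial_{\sigma e}\log c|+\mathcal N(\sigma e)+\frac{|\sigma^{-1}\partial_{\sigma e}b|+\mathcal N(b)}{\sqrt c}\le\eta\sqrt m+C_\eta .\tag{1.3}$$

*Remark 1.1.* Suppose that $\sigma$ is constant. Then (H) holds with $m=1$ if $b$ and $\sqrt c$ are globally Lipschitz in $x$, uniformly in $u$. If $\mathbb U$ is compact and $c$ is comparable to $1+|x|^2$, it suffices that $\nabla_xb=o(|x|^2)$ and $\nabla_xc=o(|x|^3)$, uniformly in $u$. This includes quadratic drifts of Lorenz type. In general, (H) requires neither uniform ellipticity nor near-monotonicity.

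### 1.3. Main results

Fix an initial state $x_0$. A *strategy* is a map $w\mapsto u$ into the measurable controls which is causal: disturbances that agree a.e. on $[0,T]$ give controls that agree a.e. on $[0,T]$.

A *sample-and-hold feedback* is a causal rule that assigns a piecewise constant control to each continuous state path. It has finitely many switches on bounded intervals, and each action is chosen at the start of its interval. Solving (1.2) from one switch to the next turns it into a strategy.

**Definition 1.1** (cf. [12]). A strategy has *power gain at most* $\gamma>0$ if there is a constant $\beta$ such that
$$\int_0^Tc(x_t,u_t)\,dt\le\gamma^2\int_0^T|w_t|^2dt+\beta(1+T)\qquad\text{for all }w\text{ and }T.\tag{1.4}$$
The infimum of such $\gamma$ over all strategies is denoted by $\gamma_*$.

**Theorem 1.1.** *Let $\mathbb U$ be compact, and assume (H). Then*
$$\theta^*=\frac1{2\gamma_*^2}.$$
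*More precisely, the following hold for $\theta>0$.*

1. *If $2\theta\gamma_*^2<1$, then some $v\in\mathfrak U_{\rm SM}$ satisfies $\sup_x\Lambda^v_x(\theta)<\infty$.*
2. *If $\Lambda^U_x(\theta)<\infty$ for some $x$ and some admissible $U$, then for each $\gamma>(2\theta)^{-1/2}$ there is a sample-and-hold feedback with power gain at most $\gamma$ from every initial state.*

*Remark 1.2.* For the models of [2] with inf-compact cost that satisfy (H), Proposition 1.3 of [2] therefore applies whenever $2\theta\gamma_*^2<1$, and the problem is ill-posed whenever $2\theta\gamma_*^2>1$. We make no assertion about $\theta=\theta^*$. The theorem also shows that replacing $\sigma$ by $\sqrt\epsilon\,\sigma$ divides $\theta^*$ by exactly $\epsilon$, although the model need not have any scaling symmetry.

We turn to measurement feedback, where $\mathbb U$ may be noncompact. Let $X_0=x_0$. The state is observed through $n$ scalar sensors, given in the two models by
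$$dY_t=h(X_t)\,dt+dW'_t,\qquad\qquad\dot y_t=h(x_t)+\nu_t .\tag{1.5}$$
Here $Y_0=y_0=0$, $W'$ is a Wiener process independent of $W$, and $\nu\in L^2_{\rm loc}$. We assume the following.

**(S)** The map $h$ is locally Lipschitz with at most linear growth. For some $L$, we have $|\partial_{\sigma e}h|\le L$ and $|\partial_bh|\le L\sqrt c$ a.e., for all $u$ and all unit vectors $e$.

A *policy* is a causal Borel map $(t,y)\mapsto\kappa(t,y)\in\mathbb U$, defined on all continuous paths with $y_0=0$, such that $|\kappa(t,y)|\le C_T(1+\sup_{s\le t}|y_s|)$ for $t\le T$. A *prefilter* is a map $\Gamma y=(\Gamma^1y^1,\dots,\Gamma^ny^n)$ of this path space into itself, where each $\Gamma^j$ is causal and Borel and obeys a bound of the same form.

**Definition 1.2.** An *information pattern* is a nonempty set $\mathfrak K$ of policies such that $\kappa\circ\Gamma\in\mathfrak K$ for every $\kappa\in\mathfrak K$ and every prefilter $\Gamma$.

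The set of all policies is one example. In another, $u=(u^1,\dots,u^l)$, and the station that chooses $u^i$ receives sensor $j$ with a prescribed delay, or not at all.

The stochastic closed loop is defined by a change of measure. Under a reference probability $\mathbb Q$, let $W$ and $Y$ be independent Wiener processes, and solve (1.1) with $U_t=\kappa(t,Y)$. The process
$$\mathcal Z_T:=\exp\Bigl(\int_0^T\langle h(X_t),dY_t\rangle-\frac12\int_0^T|h(X_t)|^2dt\Bigr)$$
is a martingale, because the growth conditions and Gronwall's lemma bound the second moments of $\sup_{t\le T}|(X_t,Y_t)|$ uniformly under the stopped measures. On $[0,T]$ we use $d\mathbb P=\mathcal Z_T\,d\mathbb Q$. Let $\Lambda^\kappa(\theta)$ be the resulting cost, and set
$$\theta^*(\mathfrak K):=\sup\{\theta\ge0:\Lambda^\kappa(\theta)<\infty\text{ for some }\kappa\in\mathfrak K\}.$$

A policy has power gain at most $\gamma$ if (1.4), with $|w|^2+|\nu|^2$ in place of $|w|^2$, holds for all solutions of (1.2) and (1.5) with $u_t=\kappa(t,y)$. Let $\gamma_*(\mathfrak K)$ be the infimum of these $\gamma$ over $\mathfrak K$.

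**Theorem 1.2.** *Under (H) and (S), every information pattern satisfies*
$$\theta^*(\mathfrak K)=\frac1{2\gamma_*(\mathfrak K)^2}.$$

For models with a fluid limit, the power gain is an ordinary $H_\infty$ gain. For $\rho>0$, put $\rho\cdot u=u$ if $\mathbb U$ is compact, and $\rho\cdot u=\rho u$ otherwise.

**(F)** The matrix $\sigma$ is constant. There are $k\ge1$, $\epsilon_0>0$, and maps $b_\infty,c_\infty$ with the regularity in (A1), such that
$$b_\infty(\rho x,\rho\cdot u)=\rho^kb_\infty(x,u),\qquad c_\infty(\rho x,\rho\cdot u)=\rho^{2k}c_\infty(x,u),\qquad c_\infty\ge\epsilon_0|x|^{2k},$$
and for every $\eta>0$ there is a $C_\eta$ with
$$|b-b_\infty|+|\sqrt c-\sqrt{c_\infty}|\le\eta\sqrt{c_\infty}+C_\eta .\tag{1.6}$$
For measurement feedback we also require that $k=1$, that $|h-h_\infty|$ obey the bound in (1.6) for a continuous, positively $1$-homogeneous $h_\infty$, and that $\mathfrak K$ be closed under $\kappa\mapsto e^{-\alpha t}\cdot\kappa$ for $\alpha>0$.

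The *fluid model* is the deterministic system with data $(b_\infty,c_\infty,h_\infty)$. Its optimal $L^2$ gains $\gamma_\infty$ and $\gamma_\infty(\mathfrak K)$ are defined like the power gains, but with $\beta$ in place of $\beta(1+T)$.

**Theorem 1.3.** *Assume (H) and (F).*

1. *If $\mathbb U$ is compact, then $\theta^*=1/(2\gamma_\infty^2)$. Moreover, $\theta^*>0$ if and only if every state of $\dot x=b_\infty(x,u)$ can be steered asymptotically to the origin.*
2. *Under (S), $\theta^*(\mathfrak K)=1/(2\gamma_\infty(\mathfrak K)^2)$.*

Part 1 may be compared with fluid criteria for positive recurrence [11]. For linear systems with positive definite quadratic cost, part 2 is the relation of [18], with nonlinear and decentralized controllers allowed.

#### 1.3.1. Results concerning the multiplicative Poisson equation

Suppose now that there is no control. Let $\hat\Lambda(\theta)$ be the limit of the Dirichlet principal eigenvalues of $\mathscr L+\theta c$ on $B_R$ as $R\to\infty$. This is the generalized principal eigenvalue of [2, 6], with the sign convention of [2]. Define
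$$\theta_\circ:=\lim_{M\to\infty}\ \inf\left\{\frac{\int_0^T|\sigma(x_t)^{-1}(\dot x_t-b(x_t))|^2dt}{2\int_0^Tc(x_t)\,dt}\ :\ T>0,\ x_T=x_0,\ \frac1T\int_0^Tc(x_t)\,dt\ge M\right\}.$$
The infimum is over closed curves with square integrable derivative and arbitrary base point.

**Theorem 1.4.** *Under (H), $\sup\{\theta\ge0:\hat\Lambda(\theta)<\infty\}=\theta_\circ$. If in addition $c$ is inf-compact and the diffusion is recurrent, then $\theta^*=\theta_\circ$.*

Finally, (H) is sharp in the sense that "every $\eta>0$" cannot be replaced by any fixed value of $\eta$.

**Proposition 1.5.** *For each $\eta>0$ there are two uncontrolled models on $\mathbb R$, with $\sigma=1$, smooth drift of linear growth and smooth cost comparable to $1+x^2$, which satisfy (1.3) for this $\eta$. In one $\theta^*>1/(2\gamma_*^2)$, and in the other $\theta^*<1/(2\gamma_*^2)$.*

### 1.4. Some basic results used in the proofs

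**(B1) Dirichlet problems.** Let $\mathbb U$ be compact and put $\mathscr G\varphi:=\min_u[\mathscr L^u\varphi+\theta c(\cdot,u)\varphi]$. On $B_R$ the operator $\mathscr G$ has a Dirichlet eigenvalue $\hat\lambda_R$, increasing in $R$, with a positive eigenfunction. For $\lambda>\hat\lambda_R$, the equation $\mathscr G\varphi-\lambda\varphi=-1$ has a nonnegative solution in $C^2(B_R)\cap C(\bar B_R)$ that vanishes on $\partial B_R$. See [26, Theorems 1.1 and 1.9] and [2, Section 3]. Itô's formula applied to the eigenfunction gives $\hat\lambda_R\le\Lambda^U_x(\theta)$ for $x\in B_R$ and all admissible $U$.

Consider nonnegative solutions of either equation on balls exhausting $\mathbb R^d$, with convergent values of $\lambda$. If they are bounded at one point, then a subsequence converges to a $C^2$ solution on $\mathbb R^d$. This follows from Harnack's inequality and interior estimates [17, Chapter 9].

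**(B2) Semiconcave supersolutions.** A locally semiconcave function $V$ is twice differentiable a.e. [14, Chapter 6]. Let $\mathbb U$ be compact, $V>0$ and $v\in\mathfrak U_{\rm SM}$. If $\mathscr L^{v}V+(\theta c(\cdot,v)-\lambda)V\le0$ a.e., then
$$\mathbb E^v_x\Bigl[e^{\int_0^\tau(\theta c-\lambda)\,dt}\,V(X_\tau)\Bigr]\le V(x)\quad\text{for all bounded stopping times }\tau.\tag{1.7}$$
To see this, apply Itô's formula to mollifications of $V$ up to time $\tau\wedge\tau_R$. Their gradients are locally bounded, their Hessians are locally bounded above, and both converge a.e. The occupation measure is absolutely continuous by Krylov's estimate [23, Chapter 2]. Fatou's lemma then removes the mollification and the localization.

**(B3) Entropy.** Let $X$ solve (1.1) with a deterministic bounded control. Let $Z$ solve the same equation, from the same point, with the additional drift $\sigma(Z_t)g_t$, where $g$ is adapted. On $[0,T]$, the relative entropy of the law of $Z$ with respect to that of $X$ is at most $\frac12\mathbb E\int_0^T|g_t|^2dt$. This follows from Girsanov's theorem, localization and lower semicontinuity; cf. [8]. In particular, for a Borel set $A$ of paths,
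$$\mathbb P(Z\in A)=1\quad\Longrightarrow\quad\log\mathbb P(X\in A)\ge-\frac12\,\mathbb E\int_0^T|g_t|^2dt.\tag{1.8}$$

## 2. Comparison of diffusion paths with deterministic trajectories

In Sections 2–4 we assume (H), and $\delta>0$ is a small parameter. The letter $C$ denotes constants that depend only on $d$, $n$, $L$ and $\theta$. In particular, they do not depend on $\delta$ or $T$.

Adding a constant to $c$ changes none of the thresholds or power gains. Adding the same positive constant to $c$ and $m$ preserves (S) and does not increase the left side of (1.3). Given $\delta$, we apply (1.3) with $\eta=\delta^2/2$ and add a large constant. We may thus assume that
$$m\ge\delta^{-4},\qquad\text{and the left side of (1.3) is at most }\delta^2\sqrt m .\tag{2.1}$$
By mollification and the continuity of $b,\sigma,c,m$, these a.e. bounds, and those in (S), control derivatives along every absolutely continuous curve.

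Define
$$\xi(x,z):=\delta\sqrt{m(x)}\,\sigma(x)^{-1}(z-x),\qquad\mathcal D:=\{(x,z):|\xi(x,z)|<1\}.$$
Let $\phi(\xi):=-\delta^{-1}\log(1-|\xi|^2)$, and on $\mathcal D$ put
$$\Phi(x,z):=\phi(\xi(x,z)),\qquad p(x,z):=\sigma(z)^{\mathsf T}\nabla_z\Phi(x,z).$$
Set $\Phi=\infty$ outside $\mathcal D$. Then $\Phi\ge0$ and $\Phi(x,x)=0$. On $\mathcal D$, the function $\Phi$ is smooth in $z$ and locally Lipschitz in $x$. The diffusion will always occupy the variable $z$.

**Lemma 2.1.** *For small $\delta$, all $(x,z)\in\mathcal D$ and all $u\in\mathbb U$, the following hold.*

(a) *We have*
$$\Bigl|\log\frac{m(z)}{m(x)}\Bigr|+\Bigl|\log\frac{c(z,u)}{c(x,u)}\Bigr|+\|\sigma(x)^{-1}\sigma(z)-I\|+\frac{|\sigma(x)^{-1}(b(z,u)-b(x,u))|}{\sqrt{c(x,u)}}\le C\delta .$$
*Under (S), also $|h(z)-h(x)|\le C\delta$.*

(b) $|\operatorname{trace}(a(z)\nabla_z^2\Phi)|\le C\delta\,(|p|^2+c(x,u))$.

(c) *Along any trajectory, for a.e. $t$ and all $z$ with $(x_t,z)\in\mathcal D$,*
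$$\Bigl|\frac d{dt}\Phi(x_t,z)+\langle b(z,u_t),\nabla_z\Phi\rangle+\langle p,w_t\rangle\Bigr|\le C\delta\bigl(|p|^2+|w_t|^2+c(x_t,u_t)\bigr).$$

*Proof.* (a) Let $z_s=x+s(z-x)$ for $0\le s\le1$, and write $z-x=\sigma(z_s)e_s$. As long as
$$m(z_s)\le4m(x)\quad\text{and}\quad\|\sigma(z_s)^{-1}\sigma(x)\|\le2,\tag{2.2}$$
we have $|e_s|\le2/(\delta\sqrt{m(x)})$. By (2.1), each of the quantities
$$\tfrac d{ds}\log m,\qquad\tfrac d{ds}\log c,\qquad\sigma^{-1}\tfrac d{ds}\sigma,\qquad c^{-1/2}\sigma^{-1}\tfrac d{ds}b,$$
evaluated along $z_s$, then has norm at most $4\delta$. For small $\delta$, Gronwall's lemma shows that (2.2) persists up to $s=1$, and integration gives the first claim. The second follows from $|\frac d{ds}h(z_s)|\le L|e_s|\le2L\delta$.

(b) We have
$$|\nabla\phi|=\frac{2|\xi|}{\delta(1-|\xi|^2)},\qquad\|\nabla^2\phi\|=\frac{2(1+|\xi|^2)}{\delta(1-|\xi|^2)^2}.$$
Considering $|\xi|\ge\frac12$ and $|\xi|\le\frac12$ separately gives $\|\nabla^2\phi\|\le3\delta|\nabla\phi|^2+5/\delta$. Put
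$$q:=\sigma(x)^{\mathsf T}\nabla_z\Phi=\delta\sqrt{m(x)}\,\nabla\phi(\xi).$$
Then
$$\|\sigma(x)^{\mathsf T}\nabla_z^2\Phi\,\sigma(x)\|=\delta^2m(x)\|\nabla^2\phi\|\le5\delta\,(|q|^2+m(x)).$$
By (a), $|p-q|\le C\delta|q|$, and we may replace $\sigma(x)$ by $\sigma(z)$ at the cost of a bounded factor. Since $m\le c$, this proves (b).

(c) Differentiating with $z$ fixed, we obtain
$$\dot\xi=-\delta\sqrt m\,\sigma^{-1}\dot x_t+J_t\,\xi,\qquad J_t:=\tfrac12\bigl(\tfrac d{dt}\log m(x_t)\bigr)I-\sigma(x_t)^{-1}\tfrac d{dt}\sigma(x_t).$$
By (2.1), $\|J_t\|\le2\delta^2\sqrt m\,(\sqrt c+|w_t|)$. Hence
$$\Bigl|\frac d{dt}\Phi(x_t,z)+\langle q,\sigma(x_t)^{-1}b(x_t,u_t)+w_t\rangle\Bigr|\le2\delta|q|(\sqrt c+|w_t|).$$
Now use (a) to replace $b(x_t,u_t)$ by $b(z,u_t)$, and $\langle q,w_t\rangle$ by $\langle p,w_t\rangle$. ∎

By (a), if one coordinate of $(x,z)\in\mathcal D$ stays bounded, then so does the other. Consequently,
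$$\{\Phi\le M,\ |x|\le M\}\text{ and }\{\Phi\le M,\ |z|\le M\}\text{ are compact subsets of }\mathcal D.\tag{2.3}$$

Suppose that $x$ is an adapted trajectory, and that $dZ=(b(Z,u)+\sigma(Z)g)\,dt+\sigma(Z)\,dW$ with the same control. The matrix $\sqrt{m(x_t)}\,\sigma(x_t)^{-1}$ is absolutely continuous in $t$, so Itô's formula applies to $\phi(\xi(x_t,Z_t))$. By Lemma 2.1, as long as $(x_t,Z_t)\in\mathcal D$,
$$d\Phi(x_t,Z_t)\le\bigl[\langle p,g-w\rangle+C\delta(|p|^2+|w|^2+c(x_t,u_t))\bigr]dt+\langle p,dW\rangle.\tag{2.4}$$

We use (2.4) twice. First we let the trajectory pursue the diffusion. Pursuit of a Wiener path inside a strip by a singular drift is studied in [24].

**Lemma 2.2.** *Let $X$ solve (1.1) under a non-anticipative control $U$ with locally bounded paths. There is an adapted trajectory $x$, with the same control and initial state, such that almost surely $(x_t,X_t)\in\mathcal D$ for all $t$, and*
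$$(1-C\delta)\int_0^T|w_t|^2dt\le C\delta\int_0^Tc(x_t,U_t)\,dt+\int_0^T\langle w_t,dW_t\rangle\qquad\forall\,T.\tag{2.5}$$

*Proof.* Solve (1.2) pathwise with $w_t=p(x_t,X_t)$. This equation is locally Lipschitz in $x$ on $\mathcal D$. On its maximal interval of existence, (2.4) with $g=0$ gives (2.5), with the extra term $\Phi(x_T,X_T)$ on the left.

The exponential of $\int\langle w,dW\rangle-\frac12\int|w|^2$ is a positive local martingale, so this process is almost surely bounded above. Also $c(x_t,U_t)\le2c(X_t,U_t)$. Thus $\Phi(x_t,X_t)$ is bounded on bounded time intervals, and the solution is global by (2.3). ∎

Next we let the diffusion pursue the trajectory.

**Lemma 2.3.** *Let $(x,u,w)$ be a deterministic trajectory, and let $X$ solve (1.1) with control $u$ and $X_0=x_0$. Then, for all $T$,*
$$\log\mathbb P\bigl((x_t,X_t)\in\mathcal D\ \ \forall\,t\le T\bigr)\ge-\frac12\int_0^T|w_t|^2dt-C\sqrt\delta\int_0^T\bigl(|w_t|^2+c(x_t,u_t)\bigr)dt.$$

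*Proof.* Define $Z$ by $Z_0=x_0$ and $g_t=w_t-p(x_t,Z_t)$. By (2.4),
$$\Phi(x_t,Z_t)+(1-C\delta)\int_0^t|p|^2ds\le C\delta\int_0^t(|w|^2+c)\,ds+\int_0^t\langle p,dW\rangle .$$
As in Lemma 2.2, $Z$ is global and $(x_t,Z_t)$ stays in $\mathcal D$. Localizing and taking expectations gives
$$\mathbb E\int_0^T|p|^2dt\le C\delta\int_0^T(|w|^2+c)\,dt.$$
Since $|g|^2\le(1+\sqrt\delta)|w|^2+(1+1/\sqrt\delta)|p|^2$, the claim follows from (1.8). ∎

## 3. Proofs of the results on state feedback and the principal eigenvalue

In this section $\mathbb U$ is compact. In the next two lemmas, the normalization (2.1) only changes the value of $\lambda$.

The first lemma turns a supersolution of the risk-sensitive equation into a robust feedback. The rule is a version of the extremal shift of [22]; see also [10].

**Lemma 3.1.** *Suppose that $V\in C^2(\mathbb R^d)$ is positive and $\mathscr GV\le\lambda V$. Let $0<\theta'<\theta$. There are a locally bounded function $S$, a constant $\beta$, and a sample-and-hold feedback, all of whose trajectories satisfy*
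$$S(x_T)+\theta'\int_0^Tc\,dt\le S(x_0)+\frac12\int_0^T|w|^2dt+\beta T.\tag{3.1}$$
*If $\inf V>0$, then $S$ is bounded below.*

*Proof.* Put $\psi=\log V$ and
$$S_0(x):=\min_z\,[\psi(z)+\Phi(x,z)].$$
This function is locally bounded, and $\inf\psi\le S_0\le\psi$. Choose a minimizer $z(x)$, and an action $u(x)$ that attains the minimum in $\mathscr GV(z(x))$. At $z=z(x)$ and $u=u(x)$ we have
$$\mathscr L^u\psi+\tfrac12|\sigma^{\mathsf T}\nabla\psi|^2+\theta c(z,u)\le\lambda,\qquad\nabla\psi=-\nabla_z\Phi,\qquad\nabla^2\psi\ge-\nabla_z^2\Phi .$$
By Lemma 2.1(a) and (b), it follows that $\mathcal H(x,z(x),u(x))\le\lambda$, where
$$\mathcal H(x,z,u):=-\langle b(z,u),\nabla_z\Phi\rangle+(\tfrac12-C_1\delta)|p|^2+(\theta-C_1\delta)\,c(x,u)$$
for a suitable constant $C_1$. The function $\mathcal H$ is continuous on $\mathcal D\times\mathbb U$. For fixed $z$ and $u$, it tends to $\infty$ as $(x,z)$ approaches $\partial\mathcal D$.

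Let $t_0=0$. At time $t_j$, set $z_j=z(x_{t_j})$ and $u_j=u(x_{t_j})$. Hold $u_j$ until the first time $t_{j+1}$ at which $\mathcal H(x_t,z_j,u_j)=\lambda+1$.

Along a continuous path on a bounded time interval, the points $(x_{t_j},z_j)$ lie in a compact subset of $\mathcal D$, by (2.3). Uniform continuity of $\mathcal H$ near this set bounds $|x_{t_{j+1}}-x_{t_j}|$ from below. Hence the switching times do not accumulate.

On $[t_j,t_{j+1}]$, Lemma 2.1(c) gives
$$\begin{aligned}\frac d{dt}\Phi(x_t,z_j)&\le\lambda+1-(\theta-C\delta)c-(\tfrac12-C\delta)|p|^2-\langle p,w\rangle+C\delta|w|^2\\&\le\lambda+1-(\theta-C\delta)c+\tfrac12(1+C_2\delta)|w|^2 .\end{aligned}$$
On the same interval, $S_0(x_t)-S_0(x_{t_j})\le\Phi(x_t,z_j)-\Phi(x_{t_j},z_j)$. Summing over $j$ gives (3.1) with $S=S_0/(1+C_2\delta)$, provided $\delta$ is small. ∎

For the converse we regularize the required supply of Willems [27].

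**Lemma 3.2.** *Suppose that, for some strategy, some $\lambda$, and some continuous function $\underline s$, all trajectories from $x_0$ satisfy*
$$s_T:=\int_0^T\bigl(\lambda+\tfrac12|w|^2-\theta c\bigr)dt\ge\underline s(x_T)\qquad\forall\,T.$$
*Let $0<\theta'<\theta$. Then there are $v\in\mathfrak U_{\rm SM}$, a constant $\lambda'$, and a continuous $V>0$ satisfying (1.7) with $(\theta',\lambda')$ in place of $(\theta,\lambda)$. If $\underline s$ is bounded below, then $\inf V>0$.*

*Proof.* Let $\mathcal R$ be the set of all pairs $(x_T,s_T)$, and define
$$\psi(z):=\inf_{(x,s)\in\bar{\mathcal R}}\,[s+\Phi(x,z)].$$

We first note that the reachable states are dense. Given $x'$, use the disturbance
$$w_t=\tau^{-1}\sigma\bigl(x_0+\tfrac t\tau(x'-x_0)\bigr)^{-1}(x'-x_0),\qquad0\le t\le\tau .$$
After rescaling time by $\tau$, the drift $b$ contributes $O(\tau)$, whatever the control. Hence $x_\tau\to x'$ as $\tau\to0$.

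It follows that $\psi$ is locally bounded above. Since $s\ge\underline s(x)$ on $\bar{\mathcal R}$, the infimum is attained. When $z$ is bounded, the minimizing points $(x,z)$ stay in a compact subset of $\mathcal D$, by (2.3). Thus $\psi$ is touched from above at each point by a function $s+\Phi(x,\cdot)$, with locally uniform $C^2$ bounds. So $\psi$ is locally semiconcave.

Let $z$ be a point at which $\psi$ is twice differentiable, and let $(x,s)$ be a minimizer. Then
$$\nabla\psi(z)=\nabla_z\Phi(x,z),\qquad\nabla^2\psi(z)\le\nabla^2_z\Phi(x,z).\tag{3.2}$$
For small $\tau$, choose a trajectory and a time $T$ with $|x_T-x|\le\tau$ and $s_T+\Phi(x_T,z)\le\psi(z)+\tau^2$. Continue it on $[T,T+\tau]$ with the constant disturbance $w=p(x,z)$. By causality, this does not change its past.

By the definition of $\psi$, the mean of $\frac d{dt}[s_t+\Phi(x_t,z)]$ over $[T,T+\tau]$ is at least $-\tau$. Apply Lemma 2.1(c) and let $\tau\to0$. Since $\mathbb U$ is compact, some $u$ satisfies
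$$0\le\lambda-\tfrac12|p|^2-\theta c(x,u)-\langle b(z,u),\nabla_z\Phi\rangle+C\delta\bigl(|p|^2+c(x,u)\bigr).$$
By (3.2) and Lemma 2.1(a) and (b), we conclude that
$$\min_u\bigl[\mathscr L^u\psi+(\theta-C_3\delta)c(\cdot,u)\bigr]+\tfrac12(1-C_3\delta)|\sigma^{\mathsf T}\nabla\psi|^2\le\lambda\quad\text{a.e.}$$

Let $\varrho=1-C_3\delta$ and $V=e^{\varrho\psi}$. For small $\delta$, the function $V$ is locally semiconcave and
$$\min_u[\mathscr L^uV+\theta'c(\cdot,u)V]\le\varrho\lambda V\quad\text{a.e.}$$
Take a measurable minimizing selector $v$ and apply (B2). The last assertion holds because $\psi\ge\inf\underline s$. ∎

**Proof of Theorem 1.1.** Suppose that $2\theta\gamma_*^2<1$, and choose $\theta_1>\theta$ with $2\theta_1\gamma_*^2<1$. By (1.4), some strategy satisfies the hypothesis of Lemma 3.2 for the parameter $\theta_1$, with $\underline s$ constant. We obtain (1.7) for $\theta$, with some $\lambda'$ and with $\inf V>0$. Hence $\Lambda^v_x(\theta)\le\lambda'$ for all $x$. This proves part 1.

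For part 2 we use the resolvent construction in the proof of [2, Proposition 1.3]. Let $\lambda>\Lambda^U_x(\theta)$. By (B1), for $R>|x|$ there is a nonnegative solution $\varphi_R$ of $\mathscr G\varphi_R-\lambda\varphi_R=-1$ on $B_R$ with zero boundary values. Itô's formula under $U$ gives
$$\varphi_R(x)\le\|\varphi_R\|_\infty\,\mathbb E^U_x\bigl[e^{\int_0^T(\theta c-\lambda)ds}\bigr]+\int_0^\infty\mathbb E^U_x\bigl[e^{\int_0^t(\theta c-\lambda)ds}\bigr]dt .$$
The first term vanishes as $T\to\infty$, and the second is finite and independent of $R$. By (B1) we obtain a nonnegative $V\in C^2(\mathbb R^d)$ with $\mathscr GV-\lambda V=-1$.

Under a minimizing selector the diffusion does not explode, by (A2). Itô's formula then gives $V\ge\int_0^\infty e^{-\lambda t}dt=1/\lambda$. Part 2 follows from Lemma 3.1 with $\theta'=1/(2\gamma^2)$. The two parts together give the formula for $\theta^*$. ∎

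**Proof of Theorem 1.4.** Every curve with square integrable derivative is a trajectory, with $w=\sigma^{-1}(\dot x-b)$. Consider those $\theta$ for which there is a constant $\beta$ with
$$\theta\int_0^Tc\,dt\le\frac12\int_0^T|w|^2dt+\beta T\quad\text{for all closed curves.}\tag{3.3}$$
Their supremum is $\theta_\circ$. Indeed, if $\theta<\theta_\circ$, then (3.3) holds with $\beta=\theta M$ for large $M$. Conversely, (3.3) bounds the infimum in the definition of $\theta_\circ$ below by $\theta-\beta/M$.

Suppose that $\hat\Lambda(\theta)<\infty$. By (B1) there is a positive eigenfunction on $\mathbb R^d$. On a closed curve the terms involving $S$ in (3.1) cancel, so (3.3) holds for every $\theta'<\theta$. Hence $\theta\le\theta_\circ$.

Conversely, suppose that (3.3) holds. Close any trajectory from $x_0$ by a straight segment traversed in unit time. This verifies the hypothesis of Lemma 3.2 with $\lambda=\beta$. For $\theta'<\theta$, (1.7) then gives
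$$\mathbb E_x\Bigl[e^{\int_0^T(\theta'c-\lambda')dt};\ T<\tau_R\Bigr]\le\frac{V(x)}{\min_{\bar B_R}V}.$$
So $\hat\lambda_R\le\lambda'$ for all $R$, and $\hat\Lambda(\theta')<\infty$.

If $c$ is inf-compact, then $\theta'c\ge\lambda'$ outside some ball $B_R$. If the diffusion is also recurrent, we argue as in [2, Lemma 2.1]: (1.7) at the hitting time of $\bar B_R$, together with Fatou's lemma, gives $V\ge\min_{\bar B_R}V>0$. Hence $\Lambda_x(\theta')\le\lambda'$, and so $\theta^*\ge\theta_\circ$. The reverse inequality follows from $\hat\Lambda(\theta)\le\Lambda_x(\theta)$. ∎

## 4. Proof of the result on measurement feedback

Assume (H) and (S). For a solution of the deterministic system, write
$$I_T:=\int_0^Tc(x_t,u_t)\,dt,\qquad E_T:=\frac12\int_0^T(|w_t|^2+|\nu_t|^2)\,dt,\qquad\dot h_t:=\frac d{dt}h(x_t).$$
By (S) and (2.1),
$$|\dot h_t|\le L(\sqrt c+|w_t|),\qquad T\le\delta^4I_T.\tag{4.1}$$
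Power gain at most $(2\theta)^{-1/2}$ means that, for some $\beta$,
$$\theta I_T\le E_T+\beta(1+T).\tag{4.2}$$

**Lemma 4.1.** *If a policy $\kappa$ satisfies (4.2) and $0<\theta'<\theta$, then $\Lambda^{\kappa\circ\Gamma}(\theta')<\infty$ for some prefilter $\Gamma$.*

*Proof.* Let $y=\Gamma Y$ be the output of the low-pass filter $\delta\dot y=Y-y$, $y_0=0$. Consider the stochastic closed loop with $U_t=\kappa(t,y)$. Take $(x,w)$ from Lemma 2.2, and put $\nu:=\dot y-h(x)$. Almost every sample of $(x,y,w,\nu)$ solves the deterministic closed loop of $\kappa$, and therefore satisfies (4.2).

We have $\nu_0=-h(x_0)$ and
$$\delta\,d\nu_t=(f_t-\nu_t)\,dt+dW'_t,\qquad f_t:=h(X_t)-h(x_t)-\delta\dot h_t .$$
By Lemma 2.1(a) and (4.1), $|f_t|\le C\delta(\sqrt c+|w_t|)$. Itô's formula for $\frac\delta2|\nu_t|^2$ gives
$$\int_0^T|\nu|^2dt\le\frac\delta2|h(x_0)|^2+\int_0^T\langle\nu,f\rangle\,dt+\frac{nT}{2\delta}+\int_0^T\langle\nu,dW'\rangle .$$
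Add this to (2.5), use (4.1), and subtract $E_T$. We obtain
$$(1-C\delta)E_T\le|h(x_0)|^2+C\delta I_T+\mathcal M_T,$$
where
$$\mathcal M_T:=\int_0^T\langle w,dW\rangle+\int_0^T\langle\nu,dW'\rangle-E_T .$$
Combine this with (4.2) and the bound $c(X_t,U_t)\le(1+C\delta)c(x_t,U_t)$. For small $\delta$,
$$\theta'\int_0^Tc(X_t,U_t)\,dt\le|h(x_0)|^2+\beta(1+T)+\mathcal M_T .$$
Since $e^{\mathcal M}$ is a positive local martingale, $\mathbb E[e^{\mathcal M_T}]\le1$. The claim follows. ∎

The converse needs an additional argument. A stochastic policy may depend on the fine structure of $Y$, and the paths produced by the deterministic system form a null set. We fix one realization of the fine structure that works for all disturbances at once.

**Lemma 4.2.** *If $\Lambda^\kappa(\theta)<\infty$ and $0<\theta'<\theta$, then there is a prefilter $\Gamma$ such that $\kappa\circ\Gamma$ satisfies (4.2) with $\theta'$ in place of $\theta$.*

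*Proof.* Let $t_j=j\delta$, and consider first horizons $T=t_N$.

*Step 1: sampling the sensor.* Put $\bar h_t=h(X_{t_j})$ on $[t_j,t_{j+1})$, and $f_t=\bar h_t-h(X_t)$. Let $\bar{\mathcal Z}_T$ be defined like $\mathcal Z_T$, with $\bar h$ in place of $h(X)$. Then
$$\bar{\mathcal Z}_T/\mathcal Z_T=\exp\Bigl(\int_0^T\langle f,dW'\rangle-\frac12\int_0^T|f|^2dt\Bigr).$$
Define
$$G_T:=(1-\delta)\theta\int_0^Tc(X_t,U_t)\,dt-\frac1{2\delta}\int_0^T|f_t|^2dt .$$
We change measure by Hölder's inequality, as in [4]:
$$\mathbb E^{\mathbb Q}\bigl[\bar{\mathcal Z}_Te^{G_T}\bigr]\le\Bigl(\mathbb E\,e^{\theta\int_0^Tc\,dt}\Bigr)^{1-\delta}\Bigl(\mathbb E\,e^{\frac1\delta\int_0^T\langle f,dW'\rangle-\frac1{2\delta^2}\int_0^T|f|^2dt}\Bigr)^\delta\le\mathbb E\,e^{\theta\int_0^Tc\,dt}.\tag{4.3}$$

*Step 2: fixing the fine structure.* Under $\mathbb Q$, write
$$Y_t=\omega_t+\int_0^t\zeta_s\,ds,$$
where $\zeta$ equals $\zeta^j:=(Y_{t_{j+1}}-Y_{t_j})/\delta$ on $[t_j,t_{j+1})$. The path $\omega$ is a concatenation of Brownian bridges, and $\omega,W,\zeta^0,\zeta^1,\dots$ are independent. Each $\zeta^j$ has density $\ell^{-n}e^{-\delta|\zeta^j|^2/2}$, where $\ell:=\sqrt{2\pi/\delta}$.

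For a fixed path $\omega$ and fixed $\zeta\in\mathbb R^{nN}$, let $X$ solve (1.1) on $[0,T]$ with the deterministic control $\kappa(\cdot,\omega+\int\zeta)$. Put
$$F_N(\omega,\zeta):=\mathbb E\Bigl[\exp\Bigl(G_T-\frac12\int_0^T|\zeta_t-\bar h_t|^2dt\Bigr)\Bigr],$$
where the expectation is over $W$ only.

The product of $\bar{\mathcal Z}_T$ with the density of $\zeta$ equals $\ell^{-nN}\exp(-\frac12\int_0^T|\zeta-\bar h|^2dt)$. Conditioning on $Y$, we find that the left side of (4.3) equals
$$\mathbb E_\omega\Bigl[\ell^{-nN}\int_{\mathbb R^{nN}}F_N(\omega,\zeta)\,d\zeta\Bigr].$$
Let $\alpha^0,\alpha^1,\dots$ be independent and uniform on $[0,\ell)^n$, and define the shifted lattice
$$\mathbb L_N(\alpha):=\prod_{j<N}(\alpha^j+\ell\mathbb Z^n).$$
The left side of (4.3) is then $\mathbb E_{\omega,\alpha}\sum_{\zeta\in\mathbb L_N(\alpha)}F_N(\omega,\zeta)$.

Take $\lambda>\Lambda^\kappa(\theta)$. Multiplying (4.3) by $e^{-\lambda t_N}$ and summing over $N$ gives a finite number. Hence we can fix one pair $(\omega,\alpha)$, and a constant $\beta$, such that
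$$\log F_N(\omega,\zeta)\le\beta+\lambda t_N\qquad\text{for all }N\text{ and all }\zeta\in\mathbb L_N(\alpha).\tag{4.4}$$

*Step 3: the prefilter.* Given a path $y$ and $j\ge1$, obtain $\zeta^j$ by rounding each coordinate of $(y_{t_j}-y_{t_{j-1}})/\delta$ down to the lattice $\alpha^j+\ell\mathbb Z^n$. For $j=0$, round $h(x_0)$ instead. Then $\Gamma y:=\omega+\int\zeta$ is a prefilter.

Under $\kappa\circ\Gamma$, the control on $[t_j,t_{j+1}]$ is determined by $y$ on $[0,t_j]$. So the deterministic closed loop has a unique solution for every $(w,\nu)$.

*Step 4: the gain inequality.* Take any such solution, and the vector $\zeta\in\mathbb L_N(\alpha)$ that it produces. Its control is exactly the deterministic control in the definition of $F_N(\omega,\zeta)$. Restrict that expectation to the event in Lemma 2.3. On this event,
$$c(X_t,u_t)\ge(1-C\delta)c(x_t,u_t),\qquad|h(X_t)-h(x_t)|\le C\delta .$$
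For $t\in[t_j,t_{j+1})$ it follows that
$$|f_t|\le\int_{t_j}^{t_{j+1}}|\dot h|\,ds+C\delta,\qquad|\zeta_t-\bar h_t|\le\frac1\delta\int_{t_{j-1}}^{t_j}|\nu|\,ds+\int_{t_{j-1}}^{t_j}|\dot h|\,ds+C\ell .$$
The integrals in the second bound are absent for $j=0$. By the Cauchy–Schwarz inequality and (4.1),
$$\frac1{2\delta}\int_0^T|f|^2dt\le C\delta\int_0^T(|\dot h|^2+1)\,dt\le C\delta(I_T+E_T),$$
and
$$\begin{aligned}\int_0^T|\zeta-\bar h|^2dt&\le(1+\delta)\int_0^T|\nu|^2dt+C\delta\int_0^T|\dot h|^2dt+C\delta^{-2}T\\&\le\int_0^T|\nu|^2dt+C\delta(I_T+E_T).\end{aligned}$$
Together with Lemma 2.3, these bounds give
$$\log F_N(\omega,\zeta)\ge\theta I_T-E_T-C\sqrt\delta\,(I_T+E_T).$$
For small $\delta$, comparison with (4.4) yields $\theta'I_T\le E_T+\beta'(1+T)$ at all times $T=t_N$, with $\beta'$ independent of the solution.

For any other $T$, set $w=\nu=0$ from $T$ to the next grid point, and use $c\ge0$. ∎

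**Proof of Theorem 1.2.** The set $\mathfrak K$ is closed under prefilters. Lemma 4.1 therefore gives $\theta^*(\mathfrak K)\ge1/(2\gamma_*(\mathfrak K)^2)$, and Lemma 4.2 gives the reverse inequality. ∎

## 5. Proofs of the results on fluid models and on sharpness

In this section constants may depend on the model.

**Proof of Theorem 1.3.** We show that the optimal power gain of the original model equals the optimal $L^2$ gain of the fluid model. We treat both parts together, ignoring $y$ and $\nu$ for state feedback.

For compact $\mathbb U$, (A2) and (1.6) imply $\langle b_\infty(x,u),x\rangle\le C_0|x|^2$. The fluid model with cost $1+c_\infty$ then satisfies (A1)–(A3), and it satisfies (H) with $m=1$. By Theorem 1.1, the optimal state feedback power gain of either model may be computed over sample-and-hold feedbacks. In both parts, therefore, a controller is a rule acting on the path $x$ or $y$, and can be applied to either model.

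*Step 1: the power gains agree.* Since $\sigma$ is invertible, a solution $(x,y,u)$ of one model solves the other with different disturbances. By (1.6), the disturbances differ by at most $C\eta\sqrt{c_\infty}+C'_\eta$, and so do the square roots of the costs. Apply the triangle inequality in $L^2(0,T)$, with $\eta$ small. A controller with power gain at most $\gamma$ in one model then has power gain at most $\gamma'$ in the other, for every $\gamma'>\gamma$.

*Step 2: power gain and $L^2$ gain agree for the fluid model.* One inequality is immediate. For the other, take a controller with power gain at most $\gamma$, and let $\gamma'>\gamma$. We run it on a magnified copy of the system; compare the zooming method of [9].

For $\alpha>0$, put $t(s)=\int_0^se^{(k-1)\alpha r}dr$ and
$$\tilde x_s=e^{\alpha s}x_{t(s)},\qquad\tilde u_s=e^{\alpha s}\cdot u_{t(s)},\qquad(\tilde w_s,\tilde\nu_s)=e^{k\alpha s}(w_{t(s)},\nu_{t(s)}).$$
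For measurement feedback, $k=1$, and we also put $\tilde y_s=\int_0^se^{\alpha r}dy_r$. After integration by parts, this defines a prefilter. Homogeneity gives
$$\tilde x'=b_\infty(\tilde x,\tilde u)+\sigma(\tilde w+\alpha\sigma^{-1}\tilde x),\qquad\tilde y'=h_\infty(\tilde x)+\tilde\nu .$$
Define $u$ by letting the given controller compute $\tilde u$ from $\tilde x$, or from $\tilde y$.

Since $|\tilde x|\le C(1+\sqrt{c_\infty(\tilde x,\tilde u)})$, for small $\alpha$ we obtain
$$F(s):=\int_0^s\bigl[c_\infty(\tilde x,\tilde u)-\gamma'^2(|\tilde w|^2+|\tilde\nu|^2)\bigr]dr\le\beta'(1+s).$$
On the other hand,
$$\int_0^{t(s)}\bigl[c_\infty(x,u)-\gamma'^2(|w|^2+|\nu|^2)\bigr]dt=\int_0^se^{-(k+1)\alpha r}\,dF(r).$$
Integration by parts bounds the right side above by a constant independent of $s$ and of the disturbances. So the new controller has $L^2$ gain at most $\gamma'$. By Theorems 1.1 and 1.2, both formulas follow.

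*Step 3: positivity of $\theta^*$.* Let $\mathbb U$ be compact. If $\theta^*>0$, Step 2 gives a state feedback with finite $L^2$ gain for the fluid model. A suitable disturbance takes $x_0$ to any prescribed state along a segment. Set $w=0$ afterwards. Then $\int_0^\infty|x_t|^{2k}dt<\infty$, and eventually $\frac d{dt}|x_t|^2\le2C_0|x_t|^2$. These two facts imply $x_t\to0$.

Conversely, suppose that every state can be steered asymptotically to the origin. By compactness, there are finitely many controls $u^i$ on intervals $[0,\tau_i]$ such that each unit vector is taken into $B_{1/4}$ by one of them. Choose $M\ge3$ so that these paths stay in $B_{M-1}$. There is an $\epsilon_1>0$ such that each disturbed path stays within $1/4$ of the undisturbed one as long as $\int|w|^2\le\epsilon_1$.

We define a strategy in stages. Let $\rho_j$ be the norm of the state at the start of stage $j$.

- If $\rho_j>1$, apply the appropriate $u^i$, rescaled to last for time $\rho_j^{1-k}\tau_i$, and stop early if the norm reaches $M\rho_j$. The stage costs at most $C\rho_j^{k+1}$. By homogeneity, either $\rho_{j+1}\le\rho_j/2$, or $\int|w|^2\ge\epsilon_1\rho_j^{k+1}$ over the stage.
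- If $\rho_j\le1$, hold a fixed action until the norm reaches $2$. The running cost is bounded during this stage. If the stage is completed, then $\int(1+|w|^2)$ over it is bounded below by a positive constant.

In either case, a completed stage satisfies
$$\rho_{j+1}^{k+1}\le2^{-k-1}\rho_j^{k+1}+C\int_{\text{stage }j}(1+|w|^2)\,dt .$$
Summing over the stages that begin by time $T$ gives
$$\sum_j\rho_j^{k+1}\le C\Bigl(|x_0|^{k+1}+T+\int_0^T|w|^2dt\Bigr).$$
Of two consecutive stages, at least one has $\rho_j>1$. So this inequality bounds both the number of stages and the total cost. The power gain is therefore finite, and $\theta^*>0$. ∎

**Proof of Proposition 1.5.** Let $g$ and $q$ be smooth, positive, $2\pi$-periodic functions, and let $\varepsilon>0$. Put
$$b(x)=-x\,g(\varepsilon x^2),\qquad c(x)=1+x^2q(\varepsilon x^2),\qquad m(x)=1+x^2\min q .$$
The left side of (1.3) is at most $C\varepsilon\sqrt m+C$, where $C$ depends only on $g$ and $q$. Choose $\varepsilon\le\eta/C$.

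Let $S(x)=-\int_0^xb\ge0$. Along trajectories, $\frac d{dt}S(x_t)\le\frac12(w^2-b^2)$, so $\gamma_*^2\le\max(q/g^2)$. The disturbance $w=-b(x)$ holds the state at rest at any point $x$, however distant. Hence
$$\gamma_*^2=\max(q/g^2).$$

Let $\mu(\theta)$ be the top periodic eigenvalue of
$$2\varepsilon^2\frac{d^2}{ds^2}+\theta q-\tfrac12g^2+\varepsilon g',\tag{5.1}$$
and let $\varphi>0$ be its eigenfunction. The function $\mu$ is continuous. We have
$$e^{-S}(\mathscr L+\theta c)e^S=\mathscr A:=\frac12\frac{d^2}{dx^2}-\frac12(b^2+b')+\theta c .$$
The function $\Psi(x)=\varphi(\varepsilon x^2)$ is bounded and bounded away from zero, and direct differentiation gives
$$\mathscr A\Psi=\bigl(\mu(\theta)x^2+O(1)\bigr)\Psi .$$

If $\mu(\theta)\le0$, then (1.7) with $V=e^S\Psi$ shows that the cost is finite.

If $\mu(\theta)>0$, let $\chi$ be a translate of a fixed bump function, supported in $(j,j+1)$. Then
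$$\int\chi\Psi\,\mathscr A(\chi\Psi)=\int\chi^2\Psi\,\mathscr A\Psi-\frac12\int\Psi^2(\chi')^2\ge\bigl(\mu(\theta)j^2-C\bigr)\int\chi^2\Psi^2 .$$
Thus $\hat\lambda_R\to\infty$, and the cost is infinite by (B1).

For the first model, take $g=1$ and $q(s)=2+\cos s$, so that $1/(2\gamma_*^2)=1/6$. At $\theta=1/6$, the potential in (5.1) is nonpositive and not identically zero. Hence $\mu(1/6)<0$, and $\theta^*>1/6$.

For the second, take $g(s)=2+\cos s$ and $q=g^2$, so that $1/(2\gamma_*^2)=1/2$. At $\theta=1/2$, the potential is $\varepsilon g'$, which is nonconstant with mean zero. Hence $\mu(1/2)>0$, and $\theta^*<1/2$. ∎
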